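# Optimal Bounds on Heterogeneous Treatment Effects with Many Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment is often evaluated in one study and then deployed in a population whose records hold thousands of covariates that the study never measured. Ecological inference bounds the effect in each new subgroup, but even the sharp bounds can be vacuous. We ask for the narrowest intervals that contain the effect in a $1-\alpha$ fraction of subgroups, under every process consistent with the data and with no assumption on effect heterogeneity. For nondegenerate outcomes and boundedly many levels, their width vanishes exactly when two randomly chosen sets of new covariates share vanishing information given the study covariates. For every population, we show that any valid family of intervals is matched, up to a constant factor, by one with a semidefinite certificate. This gives a polynomial-time algorithm within a factor $O(\alpha^{-1/2})$ of the optimum at nearly the same coverage, and we prove that improving this order is NP-hard. The loss is only computational. With discrete study covariates, the exact optimum can be attained at the parametric rate, for any number of new covariates and without a margin condition.

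## 1 Introduction

A hospital that adopts a treatment usually knows far more about its patients than the trial did. The trial may have recorded a dozen baseline variables, while the hospital holds thousands of diagnoses, prescriptions and social indicators. Each of these defines subgroups for which a clinician may want the treatment effect, and none has been linked to outcomes under treatment. Yamin, Sharma, Kennedy and Wilder (2024) asked how tightly such effects can be bounded, and brought ecological inference to the question.

For one subgroup at a time, the sharp answer follows from Cross and Manski (2002), and it can be discouraging. Suppose the outcome is a fair coin in each trial arm, and the hospital records 2,000 independent fair binary covariates. The sharp bound on the effect in each single-covariate subgroup is $[-1,1]$. However, these worst cases cannot occur together. Whatever the truth is, at least 95% of the subgroup effects lie in $[-0.1,0.1]$.

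We therefore study *bands*: families of intervals that cover most subgroup effects under every truth compatible with the data. Yamin et al. also evaluate their intervals by the fraction of effects covered, but they obtain narrow intervals through a sensitivity assumption. We determine what is possible without one.

Our contributions are as follows.

1. **Characterization.** A linear matrix inequality in the target covariates certifies a band, and every valid band is nearly matched by a certified one (Theorem 1). A mutual information determines when the optimal width vanishes (Theorem 2).
2. **Computation.** A semidefinite program comes within $O(\alpha^{-1/2})$ of the narrowest band for every population. Unless P = NP, no polynomial-time method achieves a better order (Theorem 3, our main result).
3. **Estimation.** Both the exact optimum and the semidefinite band can be attained from samples at the parametric rate. There is no dependence on the number of new covariates, no margin condition and no lower bound on subgroup probabilities (Theorems 4 and 5).

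**Additional related work:** Ecological bounds go back to Duncan and Davis (1953). Cross and Manski (2002) describe the joint identified set of a long regression. Related sets are used in medicine (Manski, 2018; Li, Litvin and Manski, 2022) and fairness audits (Kallus, Mao and Zhou, 2022). Narrower answers are usually obtained by restricting heterogeneity (Jiang et al., 2020; McCartan and Kuriwaki, 2026). Average coverage is a familiar criterion for point-identified parameters (Wahba, 1983; Armstrong, Kolesár and Plagborg-Møller, 2022). We know of no earlier optimality theory for it under partial identification.

The closest statistical idea is that many weakly related variables cannot all be strongly associated with one outcome. Tosh et al. (2022) collect such "piranha" inequalities. Their eigenvalue bound is one particular certificate in our sense, and Section 4 shows that it can miss the optimum by an unbounded factor.

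Our proofs borrow from two other fields. Theorem 1 is a quantitative, single-level form of the factorization theorems of Nikishin (1970) and Maurey (1974). It uses the Gaussian truncation proof of Grothendieck's inequality (see Vershynin, 2018). The added precision is that the exceptional mass is nearly $\alpha$ and the constant is free of $\alpha$. Tropp (2009) computes related factorizations by convex programming. The hardness proof follows the long-code method of Khot et al. (2007), and Briët, Regev and Saket (2017) prove tight hardness for a related mean-square problem.

## 2 Problem Setup

In the *study* population we observe covariates $V$, a treatment $A\in\{0,1\}$ and an outcome $Y=Y^A$, with $Y^0,Y^1\in[0,1]$. In the *target* population we observe only $V$ and new covariates $X=(X_1,\dots,X_p)$, each with finitely many levels. Unless stated otherwise, $V$ is arbitrary.

We use the assumptions of Yamin et al., applied to $X$. In the study, $A\perp Y^a\mid V$ and both treatments have positive probability. The two populations share the law of $X$ given $V$ and the conditional average treatment effect (CATE)
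$$\tau(v,x)=\mathbb E[Y^1-Y^0\mid V=v,X=x].$$
The target law of $V$ is absolutely continuous with respect to its study law.

Write $\mathbb P$ and $\mathbb E$ for the target population. The study identifies the laws $F_a(\cdot\mid v)$ of $Y^a$ given $V=v$, and hence the restricted CATE $\tau_0(V)=\mathbb E[\tau\mid V]$. Call $\tau$ *compatible* if it arises from a process that satisfies the assumptions and reproduces the observed laws.

The analyst chooses a distribution $Q$ over sets $T\subseteq\{1,\dots,p\}$, such as the uniform distribution on single covariates or on pairs. Draw $T\sim Q$ independently of the patient and call $Z=(T,V,X_T)$ a *cell*. The fully conditional CATE in a cell is $\theta_\tau(Z)=\mathbb E[\tau\mid Z]$. For a function $y(v,x)$, put
$$Dy=\mathbb E[y\mid Z]-\mathbb E[y\mid V],\qquad\text{so that}\qquad \theta_\tau=\tau_0+D\tau .$$

A *band* assigns an interval $c(Z)\pm t(Z)$ to every cell. It is *valid at level $\alpha$* if
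$$\mathbb P\{|\theta_\tau(Z)-c(Z)|>t(Z)\}\le\alpha\quad\text{for every compatible }\tau .$$
Our benchmark is
$$\mathrm{OPT}(\alpha)=\inf\{\mathbb E\,t(Z):(c,t)\text{ is valid at level }\alpha\}.$$
Competing bands may have any centers and may use all of the observed laws. For finitely many cells, $\alpha=0$ gives the usual sharp bounds.

Comparisons with $\mathrm{OPT}$ need some variation in the outcome. Validity never uses the following assumption.

**Assumption (Nondegeneracy):** $\operatorname{Var}(Y\mid V,A=1)\ge\sigma^2>0$ in the study.

Throughout, $\alpha,\varepsilon\in(0,1)$. The letter $C$ denotes universal constants, and $C_\varepsilon$ denotes constants that depend only on $\varepsilon$.

## 3 Methodology

All proofs are in the Appendix.

### 3.1 Partial identification bounds

A *certificate* is a pair of nonnegative functions $\lambda(Z)$ and $d(V,X)$ such that
$$\mathbb E\,d\le1,\qquad \mathbb E[\lambda\,(Dy)^2]\le\mathbb E[d\,y^2]\quad\text{for all bounded }y. \tag{1}$$
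This condition involves only the target covariates. For a finite population it is a linear matrix inequality in $(\lambda,d)$. The pair $(1,1)$ is always a certificate, and larger values of $\lambda$ give narrower intervals.

**Theorem 1.**

*(a) Let $(\lambda,d)$ be a certificate, $J$ a set of cells and $\beta>0$. Any band equal to $\tau_0\pm(\beta\lambda)^{-1/2}$ outside $J$ is valid at level $\beta+\mathbb P(J)$.*

*(b) Assume nondegeneracy, and let $(c,t)$ be any band valid at level $\alpha$ with $\inf t>0$. There are a certificate $(\lambda,d)$ and a set $J$ with $\mathbb P(J)\le(1+\varepsilon)\alpha$ such that*
$$\lambda^{-1/2}\le C\varepsilon^{-3}\sigma^{-2}\,t\qquad\text{in every cell outside }J .$$

Part (a) is Markov's inequality. Part (b) says that, for fixed $\alpha$, $\varepsilon$ and $\sigma$, every other argument for validity gains at most a constant factor over it. The constant does not depend on the population, on $p$ or on $Q$.

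We next describe when narrow bands exist. Let $T'$ be an independent copy of $T$ and define, in nats,
$$I=I(X_T;X_{T'}\mid V,T,T').$$

**Theorem 2.**

*(a) The band $\tau_0\pm\sqrt{2/\alpha}\,I^{1/4}$ is valid at level $\alpha$.*

*(b) Consider a sequence of problems with a common nondegeneracy constant and a common bound on the number of levels of $X_T$. Then $\mathrm{OPT}(\alpha)\to0$ for every $\alpha$ if and only if $I\to0$.*

If $Q$ is a point mass, then $I=H(X_T\mid V)$. This is consistent with the link between width and entropy in the simulations of Yamin et al. With many subgroups, $V$ need not predict the new covariates at all. It only needs to account for what they have in common.

The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) shows that this holds for a typical study that records enough covariates. Suppose the covariates are binary and $T$ consists of $r$ uniform draws. Suppose also that $V$ consists of a random number of uniform draws from the same list, that number being uniform on $\{1,\dots,k\}$. Then, for every population, the expected value of $I$ is at most $r^2\log 2/k$.

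### 3.2 Computation

Now let the population and $Q$ be given as finite lists with rational probabilities. The following program optimizes jointly over the certificate and a relaxed exceptional set. Its objective is convex, since $\omega^{3/2}\lambda^{-1/2}$ is the perspective of $\lambda^{-1/2}$. We take this expression to be zero when $\omega=0$.

> **Algorithm 1: Certified band**
>
> 1. Set $\eta=\varepsilon/5$.
> 2. Minimize $\mathbb E[\omega^{3/2}\lambda^{-1/2}]$ over certificates $(\lambda,d)$ and functions $\omega(Z)\in[0,1]$ with $\mathbb E(1-\omega)\le(1+\eta)\alpha$.
> 3. Flag the cells $J=\{\omega<\eta\}$.
> 4. Return the center $\tau_0$, with $t=(\eta\alpha\lambda)^{-1/2}$ outside $J$ and $t=0$ on $J$.

Flagged cells are counted as errors. In practice one would report the pointwise ecological bounds there, which can only improve coverage.

**Theorem 3.**

*(a) For any tolerance $\xi\in(0,1)$, Algorithm 1 can be run in time polynomial in the input length and $\log(1/\xi)$. Its band is valid at level $(1+\varepsilon)\alpha$. Under nondegeneracy,*
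$$\mathbb E\,t\le\frac{C_\varepsilon}{\sigma^2\sqrt\alpha}\,\mathrm{OPT}(\alpha)+\xi .$$

*(b) There is a universal $c_0>0$ with the following property. Fix $0<\alpha'\le\alpha\le0.01$. Unless P = NP, no algorithm with such a running time always returns a band that is valid at level $\alpha$ and satisfies*
$$\mathbb E\,t\le\frac{c_0}{\sqrt\alpha}\,\mathrm{OPT}(\alpha')+\xi .$$
*This holds even when $V$ is constant, the outcome is a fair coin in each arm, all covariates are binary and balanced, and $Q$ is uniform on single covariates.*

For fixed $\varepsilon$ and $\sigma$, the best polynomial-time ratio is therefore $\Theta(\alpha^{-1/2})$. The critical value $\alpha^{-1/2}$ from Markov's inequality can be very conservative. Part (b) shows that no efficient method can always recognize when it is, even against a competitor required to have much higher coverage.

### 3.3 Estimation

In this subsection $V$ takes finitely many values. We observe $m$ independent target records, with empirical law $\hat{\mathbb P}$, and an independent study sample. Let $N$ be the $Q$-average number of possible values of $(V,X_T)$. For single binary covariates, $N$ is at most twice the number of values of $V$, however large $p$ is.

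We first ignore computation. Let $\hat F_a$ be estimates of the outcome laws on $[0,1]$, computed from the study. With $W_1$ the Wasserstein distance, put
$$\rho=\sqrt{N/m}+\sum_{a=0,1}\mathbb E\,W_1\{\hat F_a(\cdot\mid V),F_a(\cdot\mid V)\}.$$
The expectation includes the study sample. An empirical distribution of $n$ outcomes has expected $W_1$ error at most $1/(2\sqrt n)$.

**Theorem 4.** *Fix $\kappa\in(0,1]$. For the plug-in problem $(\hat{\mathbb P},\hat F_0,\hat F_1)$, take a band with $t\le1$ that is valid at level $(1+2\varepsilon)\alpha$ and has mean half-width within $\kappa$ of the optimum. Use $0\pm1$ in empty cells, and then add $\kappa$ to every half-width. With probability at least $1-C\rho/(\kappa\varepsilon\alpha)$, the result is valid for the true population at level $(1+4\varepsilon)\alpha$, and its mean half-width is at most $\mathrm{OPT}(\alpha)+5\kappa$.*

Taking $\kappa$ of order $\rho$ attains the optimum with leading constant one, for any outcome laws. The gap in Theorem 3 is therefore not caused by a lack of data.

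For an efficient procedure, put $\beta=\varepsilon\alpha/3$. Let $\hat\tau_0(v)\pm t_0(v)$ be intervals computed from the study, each covering $\tau_0(v)$ with probability at least $1-\beta$. Run Algorithm 1 on $\hat{\mathbb P}$ with $\xi=m^{-1/2}$ to obtain $\hat t$. If $m_z$ is the number of target records in cell $z$, report
$$\hat\tau_0(v)\pm\Big\{\hat t(z)+t_0(v)+\sqrt{8\log(2/\beta)/m_z}\Big\}. \tag{2}$$

**Theorem 5.** *Let $Z$ be the cell of a uniformly chosen member of the target sample, with $T\sim Q$. The interval (2) contains $\theta_\tau(Z)$ with probability at least $1-(1+2\varepsilon)\alpha$, over the samples and $Z$. Under nondegeneracy, if $m\ge\alpha^{-2}$, its expected half-width is at most*
$$\frac{C_\varepsilon}{\sqrt\alpha}\left\{\frac{\mathrm{OPT}(\alpha)}{\sigma^2}+\sqrt{\frac Nm}\right\}+\mathbb E\,t_0(V).$$

No model for $X$ given $V$ is fitted. If $V$ is continuous, it can be replaced by strata. The coverage statement then applies to effects given the stratum and $X_T$, with $\tau_0$ the target population's average effect in the stratum.

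### 3.4 Bounds in a sensitivity model

Suppose we also assume $|\tau-\tau_0|\le\delta$ for some $\delta\in(0,1]$. This is the sensitivity model of Yamin et al., imposed on the whole record. Applying (1) to $y=\tau-\tau_0$ shows that every certified half-width may be multiplied by $\delta$.

The proof of Theorem 1(b) applies with $\min(\delta,\sigma^2)$ in place of $\sigma^2$. Hence Theorem 3(a) holds for the rescaled band, relative to the optimum in the sensitivity model, with $\sigma^{-2}$ replaced by $\max(1,\delta/\sigma^2)$.

Theorem 2(a) also offers an alternative to benchmarking. Without any sensitivity assumption, $|\theta_\tau-\tau_0|\le\sqrt{2/\alpha}\,I^{1/4}$ holds on at least a $1-\alpha$ fraction of cells.

## 4 Examples

**Setup:** The following are exact calculations. We take $V$ constant, fair-coin outcomes in both arms, balanced covariates in $\{-1,1\}$, and $Q$ uniform on single covariates.

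**Baselines:** The bounds of Yamin et al. and the sharp pointwise bounds both equal $[-1,1]$, since $\tau=\pm X_j$ is compatible. A second baseline is the eigenvalue inequality of Tosh et al. (2022, Theorem 3). If $\lambda_{\max}$ is the largest eigenvalue of the correlation matrix of $X$, it says that $(p/\lambda_{\max},1)$ is a certificate.

**Results:** For independent covariates, this certificate gives half-width $(\alpha p)^{-1/2}$. With $p=2000$ and $\alpha=0.05$, that is $0.1$. Taking $\tau$ to be the majority of 101 covariates gives effects of size $\binom{100}{50}2^{-100}>0.079$ in more than 5% of cells. So the constant band $0\pm0.079$ is already invalid.

Now let $p^{2/3}$ covariates be copies of one variable, with the others independent. The eigenvalue bound gives half-width $\alpha^{-1/2}p^{-1/6}$. By Bessel's inequality, another certificate is $d=1$, with $\lambda=p^{1/3}$ on the copies and $\lambda=p$ elsewhere. Its mean half-width is at most $2(\alpha p)^{-1/2}$. Optimizing the certificate thus gains a factor of order $p^{1/3}$.

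## 5 Discussion

A study can be informative about almost all new subgroups while saying nothing about any particular one. We have characterized this information for every population, found the optimal order of approximation in polynomial time, and shown that sampling adds only a parametric error.

Coverage is an average under $Q$. For a subgroup singled out because it is suspected of modifying the effect, the sharp pointwise bounds remain the appropriate answer. The constants in the optimality guarantees are large and unoptimized, although they do not enter the reported intervals. We do not claim that the dependence on $\sigma$ is optimal. The hardness result concerns ratios, and its instances have widths polynomially small in the input size. Optimal estimation with continuous $V$ remains open.

## References

Armstrong, T., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

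Briët, J., Regev, O. and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13.

Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica* 70.

Dinur, I., Khot, S., Kindler, G., Minzer, D. and Safra, M. (2018). Towards a proof of the 2-to-1 games conjecture? *STOC*.

Duncan, O. and Davis, B. (1953). An alternative to ecological correlation. *American Sociological Review* 18.

Jiang, W., King, G., Schmaltz, A. and Tanner, M. (2020). Ecological regression with partial identification. *Political Analysis* 28.

Kallus, N., Mao, X. and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science* 68.

Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37.

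Khot, S., Minzer, D. and Safra, M. (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, S., Litvin, V. and Manski, C. (2022). Partial identification of personalized treatment response with trial-reported analyses of binary subgroups. arXiv:2208.03381.

Manski, C. (2018). Credible ecological inference for medical decisions with personalized risk assessment. *Quantitative Economics* 9.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

McCartan, C. and Kuriwaki, S. (2026). Identification and semiparametric estimation of conditional means from aggregate data. arXiv:2509.20194.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

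Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.

Nikishin, E. (1970). Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Tosh, C., Greengard, P., Goodrich, B., Gelman, A., Vehtari, A. and Hsu, D. (2022). The piranha problem: large effects swimming in a small pond. arXiv:2105.13445.

Tropp, J. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *JRSS B* 45.

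Yamin, K., Sharma, V., Kennedy, E. and Wilder, B. (2024). Accounting for missing covariates in heterogeneous treatment estimation. arXiv:2410.15655.

## 6 Appendix

Auxiliary notation is local to each subsection.

### 6.1 Preliminary facts

A function $\tau$ is compatible if and only if $\tau=\mathbb E[Y^1-Y^0\mid V,X]$ under some joint law with $(V,X)\sim\mathbb P$ and $Y^a\mid V\sim F_a$. For necessity, use the study's conditional law given $V$. For sufficiency, use the same conditional law given $V$ in both populations, and assign treatment from $V$ alone.

**Lemma 1.** *Under nondegeneracy, $\tau_0+u$ is compatible whenever $|u|\le\sigma^2$ and $\mathbb E[u\mid V]=0$. If the outcome is a fair coin given $(V,A)$, the compatible functions are exactly those with $|\tau|\le1$ and $\mathbb E[\tau\mid V]=0$.*

*Proof.* Let $\mu(V)$ and $s^2(V)$ be the mean and variance of $F_1$. Given $(V,X)$, draw $Y^0$ from $F_0$, and draw $Y^1$ with density $y\mapsto1+u\,(y-\mu)/s^2$ relative to $F_1$. This density is nonnegative, has mean $\mu+u$, and averages to one over $X$ given $V$. For the second claim, take Bernoulli outcomes with means $(1\pm\tau)/2$. ∎

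For a positive semidefinite matrix $M$, semidefinite duality and the theorem of Nesterov (1998) give
$$\min\Big\{\sum_ie_i:\operatorname{diag}(e)\succeq M\Big\}=\max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}\langle M,\Sigma\rangle\le\frac\pi2\max_{\|y\|_\infty\le1}y^\top My. \tag{3}$$

We also use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $\epsilon_i$ be independent random signs. For $k\in\{1,2\}$ and any function class,
$$\Big\|\sup_f|(\hat{\mathbb E}-\mathbb E)\varphi(f)|\Big\|_{L^k}\le4\,\Big\|\sup_f\Big|\frac1m\sum_i\epsilon_if(V_i,X_i)\Big|\Big\|_{L^k}. \tag{4}$$
Here $(V_i,X_i)$ denotes the $i$th target record.

### 6.2 Proof of Theorem 1

Since $|\tau|\le1$, (1) gives $\mathbb E[\lambda(D\tau)^2]\le1$. Markov's inequality proves (a).

For (b), put $\eta=\varepsilon/4$, $K=3/\eta$, $By=\sigma^2Dy/(2t)$ and $c'=(c-\tau_0)/t$. Apply Lemma 1 to $u=\sigma^2(y-\mathbb E[y\mid V])/2$. Validity gives
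$$\mathbb P(|By-c'|>1)\le\alpha\qquad\text{whenever }|y|\le1. \tag{5}$$

**Step 1: a tail bound outside one fixed set.** Call a set $H$ of cells *heavy* if, for some $s\ge K$ and $|y|\le1$, we have $|By|>s$ on $H$ and $\mathbb P(H)\ge K\alpha/s$. We claim that disjoint heavy sets $H_1,\dots,H_n$ have total probability at most $\alpha/(1-\eta)$.

We argue by induction on $n$. Let $(s_i,y_i)$ be the witnesses and put $a_i=1/(\eta s_i)$. By the induction hypothesis,
$$\sum_{i<n}a_i\le\frac{\sum_{i<n}\mathbb P(H_i)}{\eta K\alpha}\le\frac23,\qquad a_n\le\frac13 .$$
Hence $y=\sum_iU_ia_iy_i$ satisfies $|y|\le1$, where the $U_i$ are independent and uniform on $[-1,1]$.

Fix a cell in $H_i$ and condition on all coefficients except $U_i$. The probability that $|By-c'|\le1$ there is at most $1/(a_i|By_i|)\le\eta$. Averaging (5) over the $U_i$ gives $(1-\eta)\sum_i\mathbb P(H_i)\le\alpha$, as claimed.

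Let $J_0$ be the union of a maximal disjoint family of heavy sets. The family is countable, so $\mathbb P(J_0)\le\alpha/(1-\eta)$. By maximality, the operator $\tilde B=K^{-1}\mathbf 1_{J_0^c}B$ satisfies
$$\mathbb P(|\tilde By|>s)\le\alpha/s\qquad(s\ge1,\ |y|\le1). \tag{6}$$

**Step 2: vector-valued functions.** Define the monotone norm
$$\|f\|_*=\inf_{u\ge0}\{u+\alpha^{-1}\mathbb E(|f|-u)_+\}.$$
Taking $u=1$ and integrating (6) gives $\big\||\tilde By|^{1/2}\big\|_*\le2$ for $|y|\le1$.

In each cell, $\tilde By$ is a finite linear combination of values of $y$. So $\tilde B$ also acts on functions $\mathbf y$ with values in a separable Hilbert space. Let
$$\Gamma=\sup_{|\mathbf y|\le1}\big\||\tilde B\mathbf y|^{1/2}\big\|_*,$$
which is finite because $\inf t>0$.

Given $\mathbf y$, let $g=\sum_i\gamma_i\mathbf y_i$, with independent standard normal $\gamma_i$. Write $g=g_1+g_2$, where $g_1$ is $g$ clipped to $[-2,2]$. At every $(v,x)$, the $L^2(\gamma)$ norm of $g_2$ is at most $\{\mathbb E(|\gamma_1|-2)_+^2\}^{1/2}<0.108$.

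In each cell, $\tilde Bg$ is centered normal with standard deviation $|\tilde B\mathbf y|$. Since $\mathbb E|\gamma_1|^{1/2}>0.82$,
$$0.82\,|\tilde B\mathbf y|^{1/2}\le\mathbb E_\gamma|\tilde Bg_1|^{1/2}+\|\tilde Bg_2\|_{L^2(\gamma)}^{1/2}.$$
Apply $\|\cdot\|_*$ to both sides. By convexity, the first term contributes at most $2\sqrt2$. The function $g_2$ takes values in the Hilbert space $L^2(\gamma)$, so the second contributes at most $\sqrt{0.108}\,\Gamma\le0.33\,\Gamma$. Hence $\Gamma\le2\sqrt2/0.49<6$.

For $f=|\tilde B\mathbf y|^{1/2}$ there is therefore $u\le6$ with $\mathbb E(f-u)_+\le6\alpha$. With $R=(12/\eta)^2$, Markov's inequality gives
$$\mathbb P(|\tilde B\mathbf y|>R)\le\eta\alpha\qquad(|\mathbf y|\le1). \tag{7}$$

**Step 3: one exceptional set for all $\mathbf y$.** The set
$$\Omega=\{\omega:0\le\omega\le1,\ \mathbb E(1-\omega)\le\eta\alpha\}$$
is convex and weak-star compact. The functions $|\tilde B\mathbf y|^2$ with $|\mathbf y|\le1$ form a convex set, as is seen by taking $\sqrt a\,\mathbf y\oplus\sqrt{1-a}\,\mathbf y'$.

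By (7), for each $\mathbf y$ some $\omega\in\Omega$ has $\mathbb E[\omega|\tilde B\mathbf y|^2]\le R^2$. The minimax theorem supplies a single $\omega$ that works for every $\mathbf y$. Set
$$J=J_0\cup\{\omega<1/2\},\qquad \lambda=\mathbf 1_{J^c}\Big(\frac{\sigma^2}{4KR\,t}\Big)^2 .$$
Then $\mathbb P(J)\le\alpha/(1-\eta)+2\eta\alpha\le(1+\varepsilon)\alpha$, and
$$\mathbb E[\lambda|D\mathbf y|^2]\le1/2\qquad(|\mathbf y|\le1). \tag{8}$$

**Step 4: the weight $d$.** Let $M_v$ be the matrix of the quadratic form $y\mapsto\mathbb E[\lambda(Dy)^2\mid V=v]$, indexed by the support of $X$ given $v$. Choose optimizers $e_v$ and $\Sigma_v$ in the equality in (3), measurably in $v$. Put $d(v,x)=e_{v,x}/\mathbb P(x\mid v)$.

The quadratic inequality in (1) holds because $\operatorname{diag}(e_v)\succeq M_v$. Apply (8) to vectors $\mathbf y(v,x)$ with Gram matrix $\Sigma_v$. This gives $\mathbb E\,d=\mathbb E\langle M_V,\Sigma_V\rangle\le1/2$. Finally, $4KR=C\varepsilon^{-3}$. ∎

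### 6.3 Proof of Theorem 2

**(a)** Condition on $V=v$. Put $y=\tau-\tau_0$, $h_T=\mathbb E[y\mid X_T]$, $R=\mathbb E\,h_T^2$ and $\bar h=\sum_TQ(T)h_T$. Since $\mathbb E\,y^2\le1$,
$$R^2=(\mathbb E\,y\bar h)^2\le\mathbb E\,\bar h^2=\mathbb E[h_Th_{T'}].$$

Consider the law under which $X_T$ and $X_{T'}$ keep their marginals but are independent given $(T,T')$. Under it, $h_Th_{T'}$ has mean zero and second moment $R^2$, and is at most 4. For $s>0$ and $z\le4$ we have $e^{sz}\le1+sz+z^2(e^{4s}-1-4s)/16$. The variational formula for relative entropy, with $s=(\log5)/4$, bounds the mutual information at $v$:
$$I_v\ge sR^2-\frac{e^{4s}-1-4s}{16}R^2=\frac{5\log5-4}{16}R^2\ge\frac{R^2}4 .$$
Averaging over $v$ gives $\mathbb E(D\tau)^2\le2\sqrt I$. Markov's inequality completes the proof.

**(b)** Sufficiency follows from (a). For necessity, let $|y|\le1$. By Lemma 1, a valid band covers both $\tau_0\pm\sigma^2Dy/2$ outside a set of probability $2\alpha$. Since $|Dy|\le2$,
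$$\mathbb E|Dy|\le2\,\mathrm{OPT}(\alpha)/\sigma^2+4\alpha .$$
Thus $\sup_{|y|\le1}\mathbb E|Dy|\to0$.

Apply this to $y=\mathbf 1\{X_{T'}=w'\}$, sum over the boundedly many $w'$, and average over $T'$. The expected total variation distance between the laws of $X_{T'}$ given $(V,X_T)$ and given $V$ tends to zero. Entropy is bounded and uniformly continuous on a fixed simplex, so $I\to0$. ∎

For the pinning remark, let $H_n\in[0,\log2]$ be the expected entropy of a uniformly drawn covariate given $n$ others, all drawn with replacement. If $V$ consists of $n$ draws, the expected value of $I$ is $\sum_{i=0}^{r-1}(H_{n+i}-H_{n+r+i})$. The sum over $n=1,\dots,k$ telescopes to at most $r^2\log2$.

### 6.4 Proof of Theorem 3(a)

Every feasible point has $\mathbb P(J)\le(1+\eta)\alpha/(1-\eta)\le(1+4\eta)\alpha$. By Theorem 1(a), the band is valid at level $(1+5\eta)\alpha=(1+\varepsilon)\alpha$. Since $\omega\ge\eta$ outside $J$, its mean half-width is at most $\eta^{-2}\alpha^{-1/2}$ times the objective.

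For $R\ge1$, replace a certificate $(\lambda,d)$ by $\big((\min(\lambda,R)+1)/2,\ (d+1)/2\big)$. This is again a certificate, and the objective grows by at most a factor $\sqrt2$ plus $\sqrt{2/R}$. We may therefore restrict to $1/4\le\lambda\le R$.

The feasible set is then bounded and the objective is Lipschitz. The set contains a ball, whose radius has polynomial bit length, around $\lambda=1/3$, $d=2/3$, $\omega=1-\alpha/2$. So the ellipsoid method applies. Writing $\mathrm{val}$ for the infimum in Algorithm 1, we obtain in the stated time a feasible point with
$$\mathbb E\,t\le2\eta^{-2}\alpha^{-1/2}\,\mathrm{val}+\xi . \tag{9}$$

Now take any band valid at level $\alpha$ and widen it by an arbitrarily small constant. Apply Theorem 1(b) with $\eta$ in place of $\varepsilon$, and let $\omega$ be the indicator of the complement of its exceptional set. This gives $\mathrm{val}\le C\eta^{-3}\sigma^{-2}\,\mathrm{OPT}(\alpha)$. ∎

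### 6.5 Proof of Theorem 3(b)

We use two published results.

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of a label set on each edge $e=(u,b)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell_u)=\ell_b$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Fact 1** (Khot, Minzer and Safra, 2023, completing Dinur et al., 2018). For every $\gamma>0$ there is a number of labels $L_0$ for which it is NP-hard to distinguish value at least $1/3$ from value at most $\gamma$.

This is an unconditional theorem and does not assume the Unique Games Conjecture.

**Fact 2** (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1). Let $R=\sum_Sc_S\prod_{i\in S}z_i$ have degree at most $k$, with $\sum_{S\ne\emptyset}c_S^2=1$ and $\max_i\sum_{S\ni i}c_S^2\le\iota$. Let the $z_i$ be independent with mean zero, variance one and $\mathbb E|z_i|^3\le K$. For fixed $k$ and $K$, the Kolmogorov distance between $R(z)$ and $R$ at independent standard normals tends to zero as $\iota\to0$, uniformly in $R$ and the number of variables.

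Put $K=\lfloor(96\alpha)^{-1/2}\rfloor\ge1$ and $\zeta=\alpha'/3$. Let the $z_i$ be independent, equal to each of $\pm K$ with probability $1/(2K^2)$ and to zero otherwise. For $g:\{\pm1\}^L\to[-1,1]$ with Fourier coefficients $\hat g(S)$, define
$$\tilde g(z)=\sum_S2^{-|S|}\hat g(S)\prod_{i\in S}z_i=\mathbb E_x\Big[g(x)\prod_i(1+x_iz_i/2)\Big],$$
$$\mathrm{Inf}_i(g)=\sum_{S\ni i,\ |S|\le k}\hat g(S)^2 .$$
If $g$ is a single coordinate, $|\tilde g|$ equals $K/2$ with probability $K^{-2}$. The next lemma shows that large values are much rarer when no coordinate is influential.

**Lemma 2.** *There are $k$ and $\iota>0$, depending only on $K$ and $\zeta$, such that $\max_i\mathrm{Inf}_i(g)\le\iota$ implies $\Pr(|\tilde g(z)|>3)\le\zeta$.*

*Proof.* Choose $k$ with $3\cdot4^{-k}\le\zeta$, and let $R$ be the part of $\tilde g$ of degree at most $k$. The remainder has second moment at most $4^{-k}$, both at $z$ and at uniform signs $x$. Since $|\tilde g(x)|\le1$, we get $\Pr(|R(x)|>2)\le4^{-k}$.

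If $\operatorname{Var}R\le4^{-k}$, Chebyshev's inequality gives $\Pr(|R(z)|>2)\le4^{-k}$. Otherwise the normalized influences of $R$ are at most $4^k\iota$. Fact 2, applied to both $x$ and $z$, then gives $\Pr(|R(z)|>2)\le2\cdot4^{-k}$ for small enough $\iota$. Adding the remainder proves the lemma. ∎

**Step 1: a linear map.** Take a game from Fact 1 with $\gamma<\zeta\iota^2/(4k)$. Enlarge its label set to $[L_0]\times[K^2]$, with the permutations acting on the first coordinate. This does not change the value. Write $L=L_0K^2$. Vertices are always sampled as endpoints of a uniform edge.

A *state* is $s=(u,x)$, with $u$ a left vertex and $x$ uniform on $\{\pm1\}^L$. An *index* is $j=(b,z)$, with $b$ a right vertex and $z$ as above. For a function $f(s)=f_u(x)\in[-1,1]$, put
$$g_b(x)=\mathbb E_{e=(u,b)}\,f_u(x\circ\pi_e),\qquad \Lambda f(j)=\tilde g_b(z).$$
Here the average is over the edges at $b$, and $(x\circ\pi_e)_i=x_{\pi_e(i)}$. Then $\Lambda f(j)=\mathbb E_s[a_j(s)f(s)]$ for computable rationals with $|a_j(s)|\le M$, where $M$ is $(1+K)^L$ times the number of edges.

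*Low value.* If the value is at most $\gamma$, we claim that
$$\Pr_j(|\Lambda f(j)|>3)\le2\zeta\qquad\text{for every }|f|\le1. \tag{10}$$
By Lemma 2, it suffices to show that at most a fraction $\zeta$ of the vertices $b$ have some $\mathrm{Inf}_i(g_b)>\iota$.

Suppose otherwise, and label each such $b$ by such an $i$. By convexity, $\mathrm{Inf}_{\pi_e^{-1}(i)}(f_u)\ge\iota/2$ for at least a fraction $\iota/2$ of the edges at $b$. Each $f_u$ has at most $2k/\iota$ coordinates with influence at least $\iota/2$. Labeling $u$ by a random one of them satisfies an expected fraction at least $\zeta\iota^2/(4k)>\gamma$ of the edges, a contradiction.

*High value.* Suppose a labeling $\ell$ of the original game has value at least $1/3$. For $r\in[K^2]$, let $f^r_u(x)=x_{(\ell_u,r)}$. Then
$$\Lambda f^r(b,z)=\frac12\sum_{i\in[L_0]}m_b(i)\,z_{(i,r)},$$
where $m_b(i)$ is the fraction of edges at $b$ with $\pi_e(\ell_u)=i$. Call $b$ *good* if $m_b(\ell_b)\ge1/6$. This has probability at least $1/6$.

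Let $H_r$ be the event that $b$ is good and that $z_{(\ell_b,r)}$ is nonzero with the same sign as the sum of the other terms. A zero sum counts as positive. Given a good $b$, these $K^2$ events are independent, each with probability $1/(2K^2)$. The disjoint events $H'_r=H_r\setminus\bigcup_{r'\ne r}H_{r'}$ therefore satisfy
$$\Pr(H'_r)\ge\frac1{24K^2},\qquad|\Lambda f^r|\ge\frac K{12}\ \text{ on }H'_r. \tag{11}$$

**Step 2: a population.** States and indices are uniform over multisets of polynomial size. Repeat the multiset of indices until it has $p\ge27M^2/\alpha'$ elements, numbered $j=1,\dots,p$. Choose a prime $n\in(p,2p]$.

A patient is a uniform tuple $(s,\epsilon,h_0,h_1)$, with $\epsilon\in\{\pm1\}$ and $h_0,h_1\in\{0,\dots,n-1\}$. The patient's covariates are
$$X_j=\begin{cases}\ \ \epsilon&\text{if }(h_0+jh_1\bmod n)<n\{1+a_j(s)/M\}/2,\\-\epsilon&\text{otherwise.}\end{cases}$$
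This population can be listed in polynomial time. Take $V$ constant, fair-coin outcomes, and $Q$ uniform on single covariates.

Each $X_j$ is balanced, so $\theta_\tau(j,w)=w\,\mathbb E[\tau X_j]$ for compatible $\tau$. Given $(s,\epsilon)$, the $X_j$ are pairwise independent, with means within $2/n$ of $\epsilon a_j(s)/M$.

*Low value.* For compatible $\tau$, put $f(s)=\mathbb E[\epsilon\tau\mid s]$. The residuals $X_j-\mathbb E[X_j\mid s,\epsilon]$ are orthogonal and have norm at most one. By Bessel's inequality,
$$\frac1p\sum_j\big(\mathbb E[\tau X_j]-\Lambda f(j)/M\big)^2\le\Big(\frac2n+\frac1{\sqrt p}\Big)^2\le\frac9p .$$
With (10), the band $0\pm4/M$ misses with probability at most $2\zeta+9M^2/p\le\alpha'$. Hence $\mathrm{OPT}(\alpha')\le4/M$.

*High value.* By Lemma 1, both functions $\pm\mathbb E[\epsilon f^r(s)\mid X]$ are compatible. On $H'_r$ their cell effects have size at least $K/(12M)-2/n\ge K/(24M)$.

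A band valid at level $\alpha$ covers both, outside a set of probability $2\alpha\le1/(48K^2)$. By (11), its half-width is at least $K/(24M)$ on a subset of $H'_r$ of probability at least $1/(48K^2)$. Summing over $r$ gives
$$\mathbb E\,t\ge\frac{K}{1152\,M}.$$

Run the supposed algorithm with $\xi=c_0/M$. In the low case it returns $\mathbb E\,t\le5c_0\alpha^{-1/2}/M$. Since $K\ge\alpha^{-1/2}/20$, its output separates the two cases when $c_0=10^{-6}$. Fact 1 then gives P = NP. ∎

### 6.6 Proof of Theorem 4

For a cell $z=(T,v,w)$, let $\mathbf 1_z$ indicate $\{V=v,X_T=w\}$. Put $q_z=\mathbb E\mathbf 1_z$ and $\hat q_z=\hat{\mathbb E}\mathbf 1_z$, and use the norm $\|a\|=\sum_zQ(T)|a_z|$.

Let $\Theta$ be the set of vectors $(q_z\theta_\tau(z))_z$ with $\tau$ compatible, and let $\hat\Theta$ be its plug-in version. Both sets are convex and compact. With $d_H$ the Hausdorff distance, define
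$$\Delta=d_H(\Theta,\hat\Theta)+\|q-\hat q\|.$$

**Step 1: $\mathbb E\Delta\le C\rho$.** For $|u|\le1$ put $f_u(v,x)=\sum_TQ(T)u(T,v,x_T)$, and let $\mathcal F$ be the class of these functions. It is convex and symmetric, and it contains every function of $V$ bounded by one. Moreover,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\epsilon_if(V_i,X_i)\Big|\le\sum_zQ(T)\sqrt{q_z/m}\le\sqrt{N/m}. \tag{12}$$

The support function of $\Theta$ at $u$ is $\sup\mathbb E[Y^1f_u]+\sup\mathbb E[Y^0(-f_u)]$, with suprema over couplings given $V$. Write $S_a(y\mid v)$ for the survival function of $F_a$. For $f\in\mathcal F$ the comonotone coupling is optimal, and gives
$$\sup\mathbb E[Y^af]=\int_0^1\min_{|b|\le1}\mathbb E\big[b(V)S_a(y\mid V)+\{f-b(V)\}_+\big]\,dy .$$
The minimum is over functions $b$ of $V$.

The function inside the last expectation has the form $f'+2f''_+$ with $f',f''\in\mathcal F$. By (4) and (12), replacing $\mathbb P$ by $\hat{\mathbb P}$ changes the support function, uniformly over $|u|\le1$, by at most $C\sqrt{N/m}$ in expectation. This uniform change equals the Hausdorff distance. The same bound holds for $\|q-\hat q\|=\sup_{\mathcal F}|(\hat{\mathbb E}-\mathbb E)f|$.

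Next replace $F_a$ by $\hat F_a$, coupling the two optimally given $V$. This moves the set by at most $\sum_a\hat{\mathbb E}\,W_1\{\hat F_a(\cdot\mid V),F_a(\cdot\mid V)\}$. The two samples are independent, so $\mathbb E\Delta\le C\rho$.

**Step 2: transferring bands.** By Markov's inequality, $\Delta\le\kappa\varepsilon\alpha$ with the stated probability. Work on this event, and let $(c,t)$ be valid at level $a$ in one of the two problems.

Take any effect function $\theta'$ of the other problem. The first problem has an effect function $\theta$, set to zero on its null cells, whose weighted vector is within $d_H$ of that of $\theta'$. Since $|\theta|\le1$, the mean of $|\theta-\theta'|$ under the other problem is at most $\Delta$. Hence $(c,t+\kappa)$ is valid there at level
$$a+\Delta+\Delta/\kappa\le a+2\varepsilon\alpha .$$
If $t\le1$, the mean half-width increases by at most $\kappa+\Delta\le2\kappa$. We may always assume $t\le1$, since $0\pm1$ covers every effect.

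Transferring once shows that the plug-in optimum at level $(1+2\varepsilon)\alpha$ is at most $\mathrm{OPT}(\alpha)+2\kappa$. Transferring the chosen band back proves the theorem. ∎

### 6.7 Proof of Theorem 5

**Coverage.** Let $\hat D$ be the operator $D$ under $\hat{\mathbb P}$. Then
$$\theta_\tau-\hat\tau_0=(\theta_\tau-\hat{\mathbb E}[\tau\mid Z])+\hat D\tau+(\hat{\mathbb E}[\tau\mid V]-\tau_0)+(\tau_0-\hat\tau_0).$$
Given $T$ and the cell memberships, the first term is the error of a mean of $m_Z$ independent variables in $[-1,1]$. Given all values of $V$, the third is the error of such a mean with at least $m_Z$ terms. By Hoeffding's inequality, each exceeds $\sqrt{2\log(2/\beta)/m_Z}$ in size with probability at most $\beta$.

The fourth term exceeds $t_0(V)$ with probability at most $\beta$. The validity of Algorithm 1 uses only $|\tau|\le1$, so $\hat{\mathbb P}(|\hat D\tau|>\hat t)\le(1+\varepsilon)\alpha$ for every sample. These four bounds sum to $(1+2\varepsilon)\alpha$.

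**Width.** We turn a population certificate into an empirical one. Let $\eta=\varepsilon/5$, and let $(c,t)$ be valid at level $\alpha$ with $\inf t>0$. Apply Theorem 1(b) with $\eta/2$ in place of $\varepsilon$, and truncate $\lambda$ at $m/N$. We obtain a certificate and a set $J$ with
$$\mathbb P(J)\le(1+\eta/2)\alpha,\qquad\lambda\le m/N,\qquad \lambda^{-1/2}\le C_\varepsilon\sigma^{-2}t+\sqrt{N/m}\ \text{ outside }J. \tag{13}$$

Map each record to the following element of $L^2$ of the cell distribution:
$$\Phi(z)=\sqrt{\lambda(z)}\left\{\frac{\mathbf 1_z}{q_z}-\frac{\mathbf 1\{V=v\}}{\mathbb P(V=v)}\right\}.$$
Then $\mathbb E[y\Phi]=\sqrt\lambda\,Dy$. Also $\mathbb E\|\Phi\|^2\le\mathbb E[\lambda/q_Z]\le m$, because $\mathbb E[1/q_Z]=N$. By (1),
$$\sup_{\|u\|\le1}\mathbb E|\langle u,\Phi\rangle|=\sup_{|y|\le1}\|\mathbb E[y\Phi]\|\le1 .$$
Let $S=\max\{1,\sup_{\|u\|\le1}\hat{\mathbb E}|\langle u,\Phi\rangle|\}$. By (4),
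$$(\mathbb ES^2)^{1/2}\le1+4(\mathbb E\|\Phi\|^2/m)^{1/2}\le5 .$$

For $|y|\le1$, the function $\tilde y=y-\hat{\mathbb E}[y\mid V]$ is bounded by 2, and $\hat{\mathbb E}[\tilde y\Phi]=\sqrt\lambda\,(\hat q/q)\hat Dy$. Taking squared norms gives
$$\hat{\mathbb E}\big[\lambda(\hat q/q)(\hat Dy)^2\big]\le4S^2 .$$
By (3), $\hat\lambda=\lambda\hat q/(2\pi S^2q)$ is part of a certificate for $\hat{\mathbb P}$. With $\omega=\mathbf 1_{J^c}$, its objective in Algorithm 1 is
$$\sqrt{2\pi}\,S\sum_{z\notin J}Q(T)\,\lambda(z)^{-1/2}\sqrt{q_z\hat q_z}.$$
By Cauchy–Schwarz and (13), the expectation of this is at most $5\sqrt{2\pi}\,(C_\varepsilon\sigma^{-2}\mathbb E\,t+\sqrt{N/m})$.

This point is feasible unless $\hat{\mathbb P}(J)>(1+\eta)\alpha$. Now $\hat{\mathbb P}(J)$ is a mean of $m$ independent variables in $[0,1]$ and has variance at most $2\alpha/m$. So infeasibility has probability at most $8/(\eta^2\alpha m)\le8\eta^{-2}m^{-1/2}$. In that case $\lambda=d=\omega=1$ is feasible and has objective one.

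Apply (9) to the empirical problem and take the infimum over $(c,t)$. This bounds the expectation of $\hat t(Z)$ as required. Finally, $\hat{\mathbb E}\,m_Z^{-1/2}\le\sqrt{N/m}$ and $\sqrt{\log(2/\beta)}\le C_\varepsilon\alpha^{-1/2}$, which bounds the last term of (2). ∎
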